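# Block-iterative interior point methods without a common minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byrne's interior point algorithm (IPA) minimizes a sum $h=h^1+\dots+h^N$ of convex functions over the domain of a Legendre function $F$, using one block $h^n$ at each step. For $N>1$ his convergence theorem requires a point that minimizes every block and at which $F$ is finite. This excludes inconsistent data. It also excludes exact data when $F$ is a barrier and all solutions lie on the boundary. Keeping his step-size condition, we remove the requirement in two settings.

For linear measurements with least-squares blocks we prove, for every Legendre function $F$ and every $z$ in its domain, that
$$h(x^k)\le C\,[\,h(z)+D_F(z,x^0)/k\,].$$
The bound holds for the current iterate, whether or not the data are consistent. The constant is very large, but depends only on the rank of the system and on bounds for the block order and step sizes. For blocks that are smooth and strongly convex near zero residual, such as Kullback–Leibler blocks, a bound of the same form holds once its right side is small.

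For continuously differentiable convex blocks on a polytope, with step sizes bounded away from the largest allowed, we show that the iterates approach the common minimizers even if $F$ is infinite there, and that this is stable under small inconsistent perturbations. Here $F$ is either a Bregman function or a sum of one-variable Legendre functions of linear forms.

An example with varying step sizes shows that the first bound does not extend to arbitrary convex blocks.

## 1. Introduction

An image $x\in R^J$ is often reconstructed by minimizing a convex measure of misfit over a convex set that expresses prior knowledge. When the measurements are numerous they are grouped into blocks, so that
$$h(x)=\sum_{n=1}^N h^n(x),$$
and each step of the iteration looks at one block. In the IPA of Byrne [1] the constraint set is the essential domain $D$ of a Legendre function $F$. We write
$$D_F(z,x)=F(z)-F(x)-\langle\nabla F(x),z-x\rangle$$
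for the Bregman distance. The facts that we need about Legendre functions are collected in the appendix.

**Algorithm 1.1 (The IPA).** *Choose $x^0\in\operatorname{int}D$. At step $k$ select a block $n=n(k)$ and a step size $t_k$, and obtain $x^{k+1}\in\operatorname{int}D$ from*
$$\nabla F(x^{k+1})=\nabla F(x^k)-t_k\nabla h^n(x^k).\tag{1.1}$$

The following assumptions are in force throughout.

- **(A1)** Each $h^n$ is convex on $D$ and differentiable on $\operatorname{int}D$, and $F-h^n$ is convex on $\operatorname{int}D$.
- **(A2)** Every block is used in any $M$ consecutive steps, and $0<\tau\le t_k\le1$.
- **(A3)** Equation (1.1) is solvable at each step. This is automatic when $D$ is bounded.

The scaling factors of [1] have been absorbed into the $h^n$, so the algorithm considered there is the case $M=N$, $t_k=1$.

The main result of [1], theorem 4.1, states that $\{x^k\}$ converges if the blocks have a common minimizer in $D$ and $F$ and the $F-h^n$ are Bregman–Legendre functions in the sense of [2]. It rests on the identity
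$$D_F(z,x^k)-D_F(z,x^{k+1})=D_F(x^{k+1},x^k)+t_k\langle\nabla h^n(x^k),x^{k+1}-z\rangle ,$$
which, by (A1), gives
$$D_F(z,x^k)-D_F(z,x^{k+1})\ge(1-t_k)D_F(x^{k+1},x^k)+t_k[h^n(x^{k+1})-h^n(z)].\tag{1.2}$$
When $z$ is a common minimizer in $D$, the right sides are non-negative and summable. Otherwise (1.2) controls only averages. For $N=1$ that is enough, because $h(x^k)$ decreases. For $N>1$ it does not decrease, and averages leave room for rare but large excursions. Our purpose is to rule these out.

The case $N=1$ is well developed. The estimate $h(x^k)\le h(z)+D_F(z,x^0)/k$ is proved in [3, 4]. De Marchi *et al* [5] treat logarithmic barriers with solutions on the boundary, and Chen *et al* [6] treat convergence of the iterates for separable $F$ and subanalytic $h$. For a general Legendre function the iterates need not converge [7].

Less is known for $N>1$. In Euclidean geometry, inconsistent problems are understood through non-expansiveness [8, 9] (see the survey [10]), and estimates for the last iterate are available [11]. For other $F$ there are results for consistent problems [12], for randomly chosen blocks [13, 14], and for the two-block Sinkhorn iteration [15], whose residuals are monotone. We know of no earlier estimate for the current iterate of a deterministic block method that covers every Legendre function and inconsistent data.

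Theorem 3.1 gives such an estimate for linear measurements. Its proof uses the familiar interpretation of row-action methods as dual coordinate descent [16]. The new ingredient is proposition 3.1, which shows that in finite dimensions the gradient of a convex function can grow only by a bounded factor along a descent path. Theorem 4.1 treats general smooth convex blocks on polytopes, for two classes of $F$.

We write $KL(a,b)=a\log(a/b)+b-a$, and $\sum^n$ for a sum over the measurements in block $n$. In systems $Px=y$ the matrix $P$ is non-negative with no zero row, and $y$ is positive.

## 2. Two examples

The two ways in which the hypothesis of [1] can fail already occur in very small problems.

### 2.1. The ART with inconsistent data

Take $J=1$, $F(x)=x^2/2$, $h^1(x)=(x-1)^2/2$, $h^2(x)=(x+1)^2/2$ and $t_k=1$. The iterates alternate between $1$ and $-1$, where $h=2$, while $\min h=1$. For inconsistent data we can therefore hope to reach the minimum only to within a constant factor.

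### 2.2. Poisson data and the Burg entropy

Take $F(x)=-\sum_j\log x_j$ and $h^n(x)=\sigma_n^{-1}\sum^nKL(y_i,(Px)_i)$, where $\sigma_n=\sum^ny_i$. Then (A1) holds [3, lemma 7], and the step is
$$\frac1{x_j^{k+1}}=\frac1{x_j^k}+\frac{t_k}{\sigma_n}\sum\nolimits^nP_{ij}\Big(1-\frac{y_i}{(Px^k)_i}\Big).\tag{2.1}$$
The right side is positive because $P_{ij}x_j^k\le(Px^k)_i$, so (A3) holds. The system $x_1+x_2=1$, $x_1=1$ is consistent, but $F$ is infinite at its only solution. The theorem of [1] says nothing here, nor whenever the data force a pixel to vanish.

## 3. Convergence of the IPA: the case of linear data

In this section $F$ is an arbitrary Legendre function, and the blocks have the following form.

- **(L)** $h^n(x)=g_n(A_nx-b_n)$, where $g_n$ is closed and convex, and is differentiable at $A_nx-b_n$ for all $x\in\operatorname{int}D$. We have $g_n(0)=0$ and $\nabla g_n(0)=0$. On the ball of radius $\rho\in(0,\infty]$ about $0$, $g_n$ is strongly convex with modulus $1$ and has an $L$-Lipschitz gradient.

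The modulus $1$ is a normalization, achieved by rescaling $A_n$ and $b_n$. For least squares $L=1$ and $\rho=\infty$. Let $A$ and $b$ be obtained by stacking the $A_n$ and the $b_n$.

We begin with the proposition announced in the introduction. It does not require $\varphi$ to be bounded below. Counting separated directions is reminiscent of the length estimates for steepest descent curves in [17].

**Proposition 3.1.** *Let $0<\gamma\le1\le\Lambda$. Let $\varphi$ be convex and differentiable at $w_0,\dots,w_T$, with the gradients $y_m=\nabla\varphi(w_m)$ lying in a subspace $W$ of dimension $d$. Suppose that, for $0\le m<T$,*
$$\varphi(w_m)-\varphi(w_{m+1})\ge\gamma\|y_m\|\,\|w_{m+1}-w_m\|,\qquad\|y_{m+1}\|\le\Lambda\|y_m\|.\tag{3.1}$$
*Then $\|y_T\|\le K\|y_0\|$, where $K=(4\Lambda/\gamma^2)^p$ and $p=\lfloor(1+4/\gamma)^d\rfloor$.*

**Proof.** Suppose that $\|y_T\|>K\|y_0\|$. Then $y_0\ne0$, by (3.1). For $i=0,\dots,p$ put $\theta_i=(4\Lambda/\gamma^2)^i\|y_0\|$. Let $m_i$ be the last index with $\|y_{m_i}\|\le\theta_i$, and put $a_i=\|y_{m_i}\|$. Then $m_i<T$, and $\|y_m\|>\theta_i\ge a_i$ for all $m>m_i$. The second part of (3.1) gives $a_i>\theta_i/\Lambda$. Consequently
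$$m_i<m_j\quad\text{and}\quad a_j>4a_i/\gamma^2\qquad(i<j).\tag{3.2}$$

Let $\ell_i$ be the length of the polygonal path from $w_{m_i}$ to $w_T$. It is positive because $y_{m_i}\ne y_T$. Let $e_i$ be the orthogonal projection of $(w_{m_i}-w_T)/\ell_i$ onto $W$, so that $\|e_i\|\le1$, and put $\Delta_i=\varphi(w_{m_i})-\varphi(w_T)$. Summing the first part of (3.1) and using convexity, we obtain
$$\gamma a_i\ell_i\le\Delta_i\le\langle y_{m_i},e_i\rangle\ell_i\le a_i\ell_i.\tag{3.3}$$

Let $i<j$. Since $0\le\Delta_j\le\Delta_i$, (3.3) gives $a_j\ell_j\le a_i\ell_i/\gamma$. By convexity at $w_{m_j}$,
$$\begin{aligned}\langle y_{m_j},e_i\rangle\ell_i&=\langle y_{m_j},w_{m_i}-w_{m_j}\rangle+\langle y_{m_j},w_{m_j}-w_T\rangle\\&\le\Delta_i-\Delta_j+a_j\ell_j\le2a_i\ell_i/\gamma.\end{aligned}$$
With (3.2) this gives $\langle y_{m_j},e_i\rangle<\gamma a_j/2$, whereas $\langle y_{m_j},e_j\rangle\ge\gamma a_j$ by (3.3). Hence $\|e_j-e_i\|>\gamma/2$.

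The $p+1$ balls in $W$ with centres $e_i$ and radius $\gamma/4$ are thus disjoint, and they lie in the ball of radius $1+\gamma/4$. Comparing volumes gives $p+1\le(1+4/\gamma)^d$, a contradiction. □

We can now state the main result.

**Theorem 3.1.** *Assume (A1)–(A3) and (L). There are constants $c,C>0$, depending only on $M$, $\tau$, $L$ and the rank of $A$, such that*
$$h(x^k)\le C\Big[h(z)+\frac{D_F(z,x^0)}k\Big]\tag{3.4}$$
*for all $k\ge1$ and $z\in D$ for which the bracket is at most $c\rho^2$. For least-squares blocks, (3.4) holds for all $k\ge1$ and all $z\in D$.*

**Proof of the theorem.** Until the last paragraph, $c$ and $C$ denote positive constants that depend only on $M,\tau,L$ and may change from line to line. Note that $N\le M$. If $\rho=\infty$, all smallness conditions below are void.

We shall repeatedly use the estimate
$$D_{g_n}(p,q)\ge\tfrac12\min\{\|p-q\|,\rho/2\}^2\qquad\text{if }\min\{\|p\|,\|q\|\}\le\rho/2.\tag{3.5}$$
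To see this, recall that a Bregman distance does not increase when either argument is moved towards the other. We may therefore shorten $[p,q]$ to a segment of length $\min\{\|p-q\|,\rho/2\}$ in the ball of radius $\rho$, and apply strong convexity.

*The dual sequence.* Put $r^k=Ax^k-b$, with blocks $r_n^k$. Let $v^0=0$, and obtain $v^{k+1}$ by subtracting $t_k\nabla g_n(r_n^k)$ from block $n=n(k)$ of $v^k$. Then $\nabla F(x^k)=\nabla F(x^0)+A^Tv^k$. The convex function
$$\varphi(v)=F^*(\nabla F(x^0)+A^Tv)-\langle b,v\rangle$$
satisfies $\nabla\varphi(v^k)=r^k$. Put $\delta_k=\varphi(v^k)-\varphi(v^{k+1})$. By (F1) of the appendix,
$$\begin{aligned}\delta_k&=D_F(x^{k+1},x^k)+t_k\langle\nabla g_n(r_n^k),r_n^{k+1}\rangle\\&=\big[D_F(x^{k+1},x^k)-t_kD_{g_n}(r_n^{k+1},r_n^k)\big]+t_kg_n(r_n^{k+1})+t_kD_{g_n}(0,r_n^k).\end{aligned}\tag{3.6}$$
Each of the last three terms is non-negative, the first because of (A1).

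*One step.* Suppose that $\delta_i\le c\rho^2$, and let $n=n(i)$. From (3.5) and (3.6),
$$\|r_n^i\|,\ \|r_n^{i+1}\|\le C\sqrt{\delta_i}\le\rho/2.\tag{3.7}$$
The Lipschitz condition then gives
$$\|v^{i+1}-v^i\|\le C\sqrt{\delta_i}\tag{3.8}$$
and $D_{g_n}(r_n^{i+1},r_n^i)\le C\delta_i$. So $D_F(x^{i+1},x^i)\le C\delta_i$, by (3.6). For every block $m$, (A1) gives $D_{g_m}(r_m^{i+1},r_m^i)\le D_F(x^{i+1},x^i)$. Hence, by (3.5),
$$\|r_m^{i+1}-r_m^i\|\le C\sqrt{\delta_i}\qquad\text{if }\min\{\|r_m^i\|,\|r_m^{i+1}\|\}\le\rho/2.\tag{3.9}$$

*$M$ steps.* Put $E_k=\delta_k+\dots+\delta_{k+M-1}$, and suppose that $E_k\le c\rho^2$. Each block $m$ is used at some step $i$ with $k\le i<k+M$. Start from (3.7) at that step and apply (3.9) backwards to step $k$. For small $c$ the residuals of block $m$ stay in the ball of radius $\rho/2$ throughout. Together with (3.8) this yields
$$\|r^k\|^2\le CE_k,\qquad\|v^{k+M}-v^k\|^2\le CE_k.\tag{3.10}$$

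Suppose instead that $\|r^k\|\le c\rho$. By convexity $\delta_k\le\langle r^k,v^k-v^{k+1}\rangle\le L\|r^k\|^2$, and then (3.9) gives $\|r^{k+1}\|\le C\|r^k\|$. Repeating this $M$ times, with a smaller $c$, shows that $E_k\le C\|r^k\|^2$, so (3.10) applies. Thus there are $c_0,\gamma,\Lambda$, depending only on $M,\tau,L$, such that $\|r^k\|\le c_0\rho$ implies
$$\begin{gathered}\varphi(v^k)-\varphi(v^{k+M})\ge\gamma\|r^k\|\,\|v^{k+M}-v^k\|,\\ \|r^i\|\le\Lambda\|r^k\|\qquad(k\le i\le k+M).\end{gathered}\tag{3.11}$$

*A small residual stays small.* All the $r^k$ lie in a subspace of dimension at most $1+\operatorname{rank}A$. Let $K$ be the corresponding constant of proposition 3.1, and suppose that $\|r^l\|\le c_0\rho/K$. Apply the proposition to $w_m=v^{l+mM}$. Induction on $T$ gives $\|r^{l+TM}\|\le K\|r^l\|\le c_0\rho$ for all $T$, since at each stage (3.11) is available at the earlier points. Therefore
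$$\|r^k\|\le\Lambda K\|r^l\|\qquad(k\ge l).\tag{3.12}$$

*Some residual is small.* Let $z\in D$ and $s=Az-b$. The definition of $F^*$ gives $\varphi(0)-\varphi(v)\le D_F(z,x^0)-\langle v,s\rangle$. The gradient inequality for $g_n$ gives
$$2\langle\nabla g_n(r_n^i),s_n\rangle\le g_n(2s_n)+D_{g_n}(0,r_n^i).$$
Combining these with (3.6), for every $j$ we have
$$\sum_{i<j}\delta_i\le D_F(z,x^0)+\frac12\sum_{i<j}\delta_i+\frac j2\max_ng_n(2s_n).$$
If $h(z)\le c\rho^2$, then (3.5) gives $\|s_n\|^2\le2h(z)\le\rho^2/4$, and so $g_n(2s_n)\le4Lh(z)$. Hence
$$\sum_{i<j}\delta_i\le2D_F(z,x^0)+4Ljh(z).$$
Let $B$ denote the bracket in (3.4), and take $j=M\lceil k/M\rceil$. One of $E_0,E_M,\dots,E_{j-M}$ is at most $CB$. By (3.10), there is $l<k$ with $\|r^l\|^2\le CB$, provided that $B\le c\rho^2$.

Finally, decrease $c$, now in terms of $K$ as well, so that (3.12) applies to this $l$ and gives $\|r^k\|\le\rho$. Then $h(x^k)\le\frac L2\|r^k\|^2\le C\Lambda^2K^2B$, which is (3.4). □

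Apart from the constant, (3.4) is the estimate known for a single block. Neither term can be improved in order. For the first this is obvious. For the second, fix $k\ge2$ and take $J=N=1$, $h(x)=x^2/2$, $F=kh$ and unit steps. Then $h(x^k)\ge D_F(0,x^0)/(16k)$.

**Corollary 3.1.** *Under the assumptions of theorem 3.1 the following hold.*

1. *If $\inf_Dh<c\rho^2$, then $\limsup h(x^k)\le C\inf_Dh$.*
2. *If $b$ lies in the closure of $A(D)$, then $Ax^k\to b$.*
3. *If $Ax=b$ has a solution in $D$, then $h(x^k)=O(1/k)$.*
4. *If $F=-\sum_{i=1}^p\log\ell_i$ with $\ell_i$ affine, and $Ax=b$ has a solution $\hat x\in\overline D$, then $h(x^k)=O(k^{-1}\log k)$.*

**Proof.** Parts 1 and 3 are immediate. Part 2 follows from part 1 and (3.5). For part 4 take $z=(1-1/k)\hat x+x^0/k$. Then $h(z)\le h(x^0)/k$. Also $\ell_i(z)\ge\ell_i(x^0)/k$, so that $D_F(z,x^0)\le p\log k+O(1)$. □

When $F$ is separable the iterates themselves converge, even if $F$ is infinite at every solution.

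**Corollary 3.2.** *Assume in addition that $F(x)=\sum_j\psi_j(x_j)$ and that $S=\{x\in\overline D\mid Ax=b\}$ is nonempty. Let $\mathcal J$ be the set of $j$ such that $x_j\in\operatorname{int}\operatorname{dom}\psi_j$ for some $x\in S$. Then $\{x^k\}$ converges to the unique minimizer $x^*$ over $S$ of $\sum_{j\in\mathcal J}D_{\psi_j}(x_j,x_j^0)$.*

**Proof.** By convexity the coordinates outside $\mathcal J$ are constant on $S$, and some point of $S$ has all its coordinates in $\mathcal J$ interior. By (F2), $x^*$ exists, is unique, has this same property, and satisfies
$$\sum_{j\in\mathcal J}(\psi_j'(x_j^*)-\psi_j'(x_j^0))(y_j-x_j^*)=0\qquad(y\in S).$$
Since $\nabla F(x^k)-\nabla F(x^0)$ is in the range of $A^T$, it follows that
$$\sum_{j\in\mathcal J}(\psi_j'(x_j^k)-\psi_j'(x_j^*))(y_j-x_j^*)=0\qquad(y\in S).\tag{3.13}$$
We know that $Ax^k\to b$. Hoffman's error bound for polyhedra [18] provides $y^k\in S$ with $x^k-y^k\to0$. Put $y=y^k$ in (3.13). A term can be negative only if $x_j^*$ lies between $x_j^k$ and $y_j^k$, and such a term is $o(1)$. Hence every term tends to zero. As $\psi_j'$ is strictly increasing, $x_j^k\to x_j^*$ for $j\in\mathcal J$. For the other coordinates $y_j^k=x_j^*$. □

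## 4. Convergence of the IPA: the case of general convex blocks

Now let $Q=\overline D$ be a bounded polytope, and let $F$ be of one of two types.

- **(a)** $F$ is continuous and strictly convex on $Q$. By [19], these are exactly the continuous Legendre functions with compact domain that satisfy Bregman's conditions.
- **(b)** $F(x)=\sum_{i=1}^p\psi_i(\ell_i(x))$. Here $\ell_i$ is linear, $\psi_i$ is a Legendre function of one variable whose domain has interior $(\alpha_i,\beta_i)$, and $\operatorname{int}Q=\{x\mid\alpha_i<\ell_i(x)<\beta_i\text{ for all }i\}$.

Type (b) includes every separable Legendre function on a box and the logarithmic barrier of any polytope. The $\psi_i$ may tend to infinity arbitrarily fast at the endpoints.

**Theorem 4.1.** *Let $F$ be of type (a) or (b), and let the $h^n$ be convex and continuously differentiable on $Q$. Assume (A1) and (A2), with $t_k\le1-\tau$. Suppose that the set $S$ of common minimizers of the $h^n$ over $Q$ is nonempty, although it need not meet $D$. Then $\operatorname{dist}(x^k,S)\to0$.*

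*Moreover, for every $\varepsilon>0$ there is $\eta>0$ with the following property. Let $\tilde h^n$ be convex, continuously differentiable functions on $Q$ that satisfy (A1) and $\|\nabla\tilde h^n-\nabla h^n\|\le\eta$ on $Q$. They need not have a common minimizer. Then every IPA sequence for the $\tilde h^n$, with the same $M$ and $\tau\le t_k\le1-\tau$, satisfies*
$$\limsup\operatorname{dist}(x^k,S)\le\varepsilon.$$

For type (a) the first assertion is essentially that of [1]. The first assertion for type (b), and the second for both types, go beyond it. We normalize so that $\min_Qh^n=0$, and put
$$e_k=D_F(x^{k+1},x^k)+h^{n(k)}(x^{k+1})\ge0.$$

**Proposition 4.1.** *For each $\varepsilon>0$ there is $\omega(\varepsilon)>0$ such that, for any points $x^k,\dots,x^{k+M}$ in $\operatorname{int}Q$ and any block order satisfying (A2), the inequality $e_k+\dots+e_{k+M-1}\le\omega(\varepsilon)$ implies $\operatorname{dist}(x^k,S)\le\varepsilon$.*

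**Proof.** By (F4), if the sum tends to zero then so do the distances between the points. Any common limit of these points is a zero of every $h^n$. The assertion follows by compactness. □

For type (b) we extend the algorithm to the boundary. Let $\Phi=\Phi(x)$ be the relatively open face containing $x\in Q$, and let $I(x)=\{i\mid\alpha_i<\ell_i(x)<\beta_i\}$. The function $F_\Phi=\sum_{i\in I(x)}\psi_i\circ\ell_i$ is Legendre on the affine hull of $\Phi$, and $\Phi$ is the interior of its domain there. Define
$$T(x,w)=\operatorname*{argmin}_{q\in\overline\Phi}\Big\{\langle w,q\rangle+\sum_{i\in I(x)}D_{\psi_i}(\ell_i(q),\ell_i(x))\Big\}.\tag{4.1}$$
The minimizer is unique and lies in $\Phi$. For interior $x$, the point $T(x,t\nabla h^n(x))$ is the IPA step.

**Proposition 4.2.** *The map $T$ is continuous on $Q\times R^J$.*

**Proof.** Let $(x_j,w_j)\to(x,w)$ and $q^*=T(x,w)$. For large $j$ we have $I(x_j)\supseteq I(x)$ and $q^*+x_j-x\in\Phi(x_j)$. At this point the terms with $i\in I(x_j)\setminus I(x)$ vanish, and the others converge. Thus the upper limit of the minimum values in (4.1) is at most the minimum value for $(x,w)$.

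Let $q$ be a cluster point of $q_j=T(x_j,w_j)$, and let $i\notin I(x)$. Then $\ell_i(x_j)$ tends to an endpoint, at which $|\psi_i'|$ becomes infinite. For each $j$, either $\ell_i(q_j)=\ell_i(x_j)$, or $D_{\psi_i}(\ell_i(q_j),\ell_i(x_j))$ is below a fixed bound. This forces $\ell_i(q)=\ell_i(x)$, so $q\in\overline{\Phi(x)}$. Drop these non-negative terms and use the lower semicontinuity of the rest. We find that $q$ minimizes (4.1) for $(x,w)$, so $q=q^*$. □

An *orbit* is a sequence in $Q$ with $x^{k+1}=T(x^k,t_k\nabla h^{n(k)}(x^k))$, where the blocks satisfy (A2) and $\tau\le t_k\le1-\tau$. Each point of $S$ is fixed by every step.

An orbit lies in a single face $\Phi$, and there it is an IPA sequence for $F_\Phi$. Assumption (A1) persists on $\Phi$. Indeed, a segment in $\Phi$ is a limit of parallel segments in $\operatorname{int}Q$, on which the omitted terms of $F$ are constant. Proposition 4.1 also holds on $\Phi$, with $F_\Phi$ in the definition of $e_k$.

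We now use Conley's idea [20] of recognizing an attractor from the backward orbits near it.

**Proposition 4.3.** *Let $F$ be of type (b), and let $U=\{x\in Q\mid\operatorname{dist}(x,S)\le\varepsilon\}$. Take $\varepsilon$ so small that every closed face meeting $U$ meets $S$. Then every orbit $\{x^k\}_{k\le0}$ contained in $U$ is contained in $S$.*

**Proof.** We use induction on the dimension of the face $\Phi$ containing the orbit. A vertex in $U$ belongs to $S$, by the choice of $\varepsilon$. In general, for $y\in S\cap\overline\Phi$ put
$$V_y(x)=\sum_{i\in I(x)}\big[\psi_i'(\ell_i(x))(\ell_i(x)-\ell_i(y))-\psi_i(\ell_i(x))\big]\qquad(x\in\Phi).$$
This is $D_{F_\Phi}(y,x)$ with the possibly infinite constant $F_\Phi(y)$ omitted. That constant plays no part in the derivation of (1.2), so
$$V_y(x^k)-V_y(x^{k+1})\ge\tau e_k\ge0.\tag{4.2}$$

As a function of $\sigma=\psi_i'(\ell_i(x))$, the $i$th term of $V_y$ is $\psi_i^*(\sigma)-\sigma\ell_i(y)$, with derivative $\ell_i(x)-\ell_i(y)$. So this term decreases strictly to its infimum, possibly $-\infty$, as $\ell_i(x)$ approaches $\ell_i(y)$. Let $V_*$ be the sum of these infima. Then $V_y(x)\to V_*$ as $x\to y$, and $V_y(x)>V_*$ for $x\ne y$.

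Let $\Omega$ be the set of cluster points of the orbit as $k\to-\infty$. If $\Omega$ contains some $y\in S$, then (4.2) gives $V_y(x^k)\le V_*$ for every $k$. Hence $x^k=y$, as required.

Suppose that $\Omega\cap S=\emptyset$. By proposition 4.2 and a diagonal extraction, each point of $\Omega$ is the endpoint of a backward orbit in $U$. By the induction hypothesis, no such point lies in a face of lower dimension. The original orbit therefore stays in a compact subset of $\Phi$. Choose $y\in S\cap\overline\Phi$. Then $V_y(x^k)$ is bounded, and (4.2) shows that $\sum_{k<0}e_k<\infty$. Proposition 4.1 now gives $\Omega\subseteq S$, a contradiction. □

**Proof of the theorem.** The first assertion follows from the second with $\tilde h^n=h^n$. Call an IPA sequence for the $\tilde h^n$ an $\eta$-sequence. After adding constants we have $|\tilde h^n-h^n|\le\eta'=\eta\operatorname{diam}Q$. By (1.2), an $\eta$-sequence satisfies
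$$D_F(z,x^k)-D_F(z,x^{k+1})\ge\tau e_k-h(z)-2\eta'\qquad(z\in D).\tag{4.3}$$
Sum over $k$, and then let $z\in\operatorname{int}Q$ approach $S$. We find that the averages of the $e_k$ have upper limit at most $2\eta'/\tau$. By proposition 4.1, given $\varepsilon_1>0$, every $\eta$-sequence comes within $\varepsilon_1$ of $S$ if $\eta$ is small enough.

It remains to choose $\varepsilon_1$ and $\eta$ so that an $\eta$-sequence that comes within $\varepsilon_1$ of $S$ afterwards stays within $\varepsilon$ of $S$.

*Type (a).* By (F4), choose $\theta>0$ so that $D_F(y,x)\le2\theta$ implies $\|x-y\|\le\varepsilon$. By (F3) and compactness, choose $\varepsilon_1$ so that $\operatorname{dist}(x,S)\le\varepsilon_1$ implies $D_F(y,x)\le\theta$ for some $y\in S$. Choose an integer $m$ with $2\theta/(\tau m)\le\omega(\varepsilon_1)$, and require that $2\eta'(m+1)M\le\theta$.

If $\operatorname{dist}(x^l,S)\le\varepsilon_1$, then (4.3) gives, for a suitable $y\in S$,
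$$D_F(y,x^k)+\tau\sum_{l\le i<k}e_i\le2\theta\qquad(l\le k\le l+(m+1)M).$$
All these iterates are within $\varepsilon$ of $S$. By proposition 4.1, one of $x^{l+M},x^{l+2M},\dots,x^{l+mM}$ is again within $\varepsilon_1$ of $S$, and the argument repeats.

*Type (b).* We may take $\varepsilon$ and $U$ as in proposition 4.3. Suppose that no choice works. Then there are $\eta_j$-sequences, with $\eta_j\to0$, that start at distances from $S$ tending to zero and later leave $U$. Index them so that they start at time $-m_j$ and first leave $U$ at time $1$.

Pass to a subsequence along which $m_j$ is constant or tends to infinity, and along which the points, blocks and step sizes converge at each time. By proposition 4.2 the limit is an orbit of the unperturbed blocks. It lies in $U$ up to time $0$, and $\operatorname{dist}(x^1,S)\ge\varepsilon$. If $m_j$ is constant, this orbit starts in $S$ and is constant. If $m_j\to\infty$, then $x^0\in S$ by proposition 4.3. In either case $x^1=x^0\in S$, a contradiction. □

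## 5. The role of linearity in theorem 3.1

With $z=x^0$, theorem 3.1 says that a small initial misfit can grow only by a factor independent of $F$. This is false for general smooth convex blocks.

Write $x=(p,q,s)\in R^2\times R\times R$. Let $a_1,\dots,a_4$ be the vectors $(\pm1,0)$ and $(0,\pm1)$, and put
$$h^n(x)=\exp(\langle a_n,p\rangle+q+s^2/100).$$

**Proposition 5.1.** *For every $\varepsilon>0$ there are a Legendre function $F$, a point $x^0$ and step sizes $t_k\in[1/3,2/3]$ such that the cyclic IPA for these blocks satisfies (A1)–(A3), $h(x^0)<\varepsilon$, and $h(x^k)>1$ for some $k$.*

**Proof.** We prescribe a trajectory and then fit $F$ to it, as in convex interpolation [21]. For $-R\le\sigma\le0$ put
$$p(\sigma)=\tfrac1{10}(\cos\sigma,\sin\sigma),\qquad\zeta(\sigma)=\tfrac1{10}(\sin\sigma,-\cos\sigma),$$
$$x(\sigma)=\Big(p(\sigma),\frac\sigma{200}-\frac{\sigma^2}{100},\sigma\Big),\qquad d(\sigma)=\Big(\zeta(\sigma),1,\frac\sigma{50}\Big).$$
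Then $4e^{\sigma/200}\le h(x(\sigma))\le5e^{\sigma/200}$. Fix $R$ with $h(x(-R))<\varepsilon$. The weights
$$\kappa_n(\sigma)=(\tfrac12+\langle a_n,\zeta(\sigma)\rangle)e^{-\langle a_n,p(\sigma)\rangle}$$
lie in $[1/3,2/3]$, and direct calculation gives
$$\sum_n\kappa_n(\sigma)\nabla h^n(x(\sigma))=2e^{\sigma/200}d(\sigma),\tag{5.1}$$
$$\langle d(\sigma),x(\sigma+\xi)-x(\sigma)\rangle=-\chi(\xi)/100,\qquad\chi(\xi)=\sin\xi-\xi/2+\xi^2.$$

Choose $u$ and $f$ with $u'(\sigma)=-e^{-10\sigma}d(\sigma)$ and $f'=\langle u,x'\rangle$. Integration by parts gives
$$f(\sigma')-f(\sigma)-\langle u(\sigma),x(\sigma')-x(\sigma)\rangle=\frac{e^{-10\sigma'}}{100}\int_0^{\sigma'-\sigma}e^{10\xi}\chi(\xi)\,d\xi.\tag{5.2}$$
For $\xi\ge0$ we have $\chi(\xi)\ge\xi/2$ and $-\chi(-\xi)\ge\xi/2-2\xi^2$. The function $e^{-10\xi}(\xi/2-2\xi^2)$ changes sign once, from positive to negative, and has integral $1/1000$ over $(0,\infty)$. So (5.2) is positive whenever $\sigma'\ne\sigma$. Since $\chi'(0)=1/2$, compactness shows that it is at least $\mu\|x(\sigma')-x(\sigma)\|^2$ for some $\mu>0$.

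It follows that the finite, strongly convex function
$$G(x)=\max_{-R\le\sigma\le0}\{f(\sigma)+\langle u(\sigma),x-x(\sigma)\rangle+\mu\|x-x(\sigma)\|^2\}$$
has $u(\sigma)$ as a subgradient at $x(\sigma)$. Thus $x(\sigma)=\nabla G^*(u(\sigma))$, and $\nabla G^*$ is Lipschitz. Introduce a time $\theta$ by $d\sigma/d\theta=2e^{\sigma/200+10\sigma}$ and $\sigma(0)=-R$. By (5.1), on a finite time interval $u$ solves
$$\frac{du}{d\theta}=-\sum_n\kappa_n(\sigma(\theta))\nabla h^n(\nabla G^*(u)),\tag{5.3}$$
whose right side is locally Lipschitz.

Let $G_\lambda$ be the sum of $h/\lambda$ and a mollification of $G$ at radius $1/\lambda$, and put $F=\lambda G_\lambda$. Then $F$ is smooth and strongly convex, and (A1) and (A3) hold. As $\lambda\to\infty$, $G_\lambda\to G$ locally uniformly, with a common modulus of strong convexity. Hence $\nabla G_\lambda^*\to\nabla G^*$ locally uniformly.

Start at $x^0=\nabla G_\lambda^*(u(-R))$, and in sweep $m$ use the step sizes $\kappa_n(\sigma(m/\lambda))$. One sweep changes $\nabla F(x^k)/\lambda$ by an Euler step of length $1/\lambda$ for (5.3), with a locally uniform error $o(1/\lambda)$. By Gronwall's inequality the iterates follow $x(\sigma)$ uniformly as $\lambda\to\infty$. Since $h(x(0))\ge4$, a large $\lambda$ gives the result. □

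## 6. Applications to image reconstruction

*Least squares with bounds.* Let $\alpha_j\le x_j\le\beta_j$ be imposed, as in [1], by
$$F(x)=\sum_j(x_j-\alpha_j)\log(x_j-\alpha_j)+(\beta_j-x_j)\log(\beta_j-x_j).$$
Take $h^n(x)=\frac12\|A_nx-b_n\|^2$, scaled so that $\|A_n\|^2\le4/\max_j(\beta_j-\alpha_j)$. Then (A1) holds. If $\hat x$ minimizes $h$ over the box, theorem 3.1 gives, for arbitrary data,
$$\|Ax^k-b\|^2\le C\big[\|A\hat x-b\|^2+2D_F(\hat x,x^0)/k\big].$$
For $N>1$, theorem 7.1 of [1] covers only consistent data and gives no rate.

*Minimizing $KL(Px,y)$.* Take $F(x)=\sum_j(x_j\log x_j-x_j)$ and $h^n(x)=m_n^{-1}\sum^nKL((Px)_i,y_i)$, with $m_n=\max_j\sum^nP_{ij}$. This gives the rescaled MART and its block versions, for which (A1) is verified in [1]. Use the residuals
$$r_i=\big((Px)_i-y_i\big)\sqrt{2/(3m_ny_i)},$$
where $n$ is the block containing $i$. The second derivatives in these variables lie in $[1,3]$ when $|(Px)_i-y_i|\le y_i/2$. So (L) holds with $L=3$ and $\rho^2=\min_iy_i/(6m_n)$. If $\min h<c\rho^2$, then $\limsup h(x^k)\le C\min h$. This makes precise the expectation in [1] that the iterates remain useful at low noise, without assuming that a limit cycle exists.

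*Transmission and emission likelihoods.* For positive counts, the terms $KL(y_i,c_ie^{-(Px)_i})$ and $KL(y_i,(Px)_i)$ have positive second derivative in $(Px)_i$ at their minimizers. Hence (L) holds for both, and theorem 3.1 applies once the blocks are scaled to satisfy (A1). In particular, by corollaries 3.1 and 3.2, the iteration (2.1) converges to a solution whenever $Px=y$ has a non-negative solution, and $h(x^k)=O(k^{-1}\log k)$. No strictly positive solution is needed.

## 7. Summary and conclusions

For linear data satisfying (L), the IPA obeys the single-block estimate up to a constant factor, for every Legendre function. No common minimizer or Bregman–Legendre condition is needed. For least squares the estimate is global, and otherwise it holds once its right side is small. For general smooth convex blocks on a polytope, with $F$ of type (a) or (b) and $t_k\le1-\tau$, common minimizers attract the iterates even where $F$ is infinite, and small inconsistencies have a small effect.

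These results have limits. The constant that we obtain in theorem 3.1 is doubly exponential in the rank, so the theorem describes orders of magnitude rather than practical iteration counts. Convergence to a single image is proved here only in corollary 3.2. Proposition 5.1 uses varying step sizes and a finite horizon. It leaves open whether $h(x^k)\to\inf h$ for an arbitrary Legendre function and arbitrary convex blocks when $\inf h=\sum_n\inf h^n$.

## Appendix. Legendre functions

A closed proper convex function is *Legendre* if it is essentially smooth and strictly convex on the interior of its domain [22, section 26]. We use four facts.

**(F1)** The conjugate $F^*$ is Legendre, and $\nabla F$ is a homeomorphism of $\operatorname{int}D$ onto $\operatorname{int}\operatorname{dom}F^*$ with inverse $\nabla F^*$ [22, theorem 26.5]. It follows that $D_F(x',x)=D_{F^*}(\nabla F(x),\nabla F(x'))$ for interior $x,x'$. If $D$ is bounded, $\nabla F$ maps onto $R^J$.

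**(F2)** If a closed convex set meets $\operatorname{int}D$ and $x^0\in\operatorname{int}D$, then $D_F(\cdot,x^0)$ has a unique minimizer on that set, and the minimizer lies in $\operatorname{int}D$ [2].

**(F3)** If $D$ is a polytope and $F$ is continuous on $D$, then $x^j\in\operatorname{int}D$ and $x^j\to y$ imply $D_F(y,x^j)\to0$ [19, theorem 1].

**(F4)** For $F$ of type (a) or (b), $D_F(x',x)\to0$ implies $\|x'-x\|\to0$, uniformly over $x'\in D$ and $x\in\operatorname{int}D$. The same holds for each $F_\Phi$.

**Proof of (F4).** For type (a), the gradient inequality at the midpoint gives
$$D_F(x',x)\ge F(x')+F(x)-2F((x+x')/2).$$
The right side is continuous on the compact set $Q\times Q$ and positive off the diagonal.

For type (b), if $|s'-s|\ge\varepsilon$ then
$$D_{\psi_i}(s',s)\ge\frac\varepsilon2\,|\psi_i'(s\pm\varepsilon/2)-\psi_i'(s)|,$$
with the sign of $s'-s$. This increment of $\psi_i'$ is positive and continuous, and it tends to infinity when either argument approaches a finite endpoint. It is therefore bounded away from zero on bounded sets. Hence $\ell_i(x'-x)\to0$ for every $i$. On a face, the omitted forms are constant, so the same conclusion holds. Since $Q$ is bounded, the $\ell_i$ span the dual space, and so $x'-x\to0$. □
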